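# The Oracle Complexity of Homogeneous Singular Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Zhuo, Sanghavi and Ho studied singular models in which every eigenvalue of the population Hessian lies between $c_1\|\theta-\theta^*\|^\alpha$ and $c_2\|\theta-\theta^*\|^\alpha$. They showed that normalized gradient descent (NormGD), which uses the top eigenvalue of the sample Hessian, reaches the statistical radius in $O(\log n)$ iterations. We determine how far this can be improved under their assumptions. For every dimension $d$ and all large $\kappa=c_2/c_1$ and $n$, the optimal number of queries to the sample loss is of order

$$\min\{d,\ \kappa^{1/2},\ \kappa^{2/(\alpha+2)}\}\cdot\log n .$$

The lower bound holds for randomized algorithms that see derivatives of all orders, while the upper bound needs only values and gradients. Second-order information therefore gives no worst-case gain in this class. The exponent of $\kappa$ has a phase transition at $\alpha=2$: for flatter models it falls below the familiar $1/2$ and is attained without momentum. NormGD with its best step size needs order $\kappa^2\log n$ iterations. We also show that the statistical radius cannot be improved.

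## 1 Introduction

Parameter estimation usually proceeds by running an iterative method on a *sample loss* $f_n$ built from $n$ observations. The true parameter $\theta^*\in\mathbb R^d$ minimizes the *population loss* $f=\mathbb E f_n$. In a *singular* model the matrix $\nabla^2f(\theta^*)$ is degenerate, and gradient descent with a fixed step size needs polynomially many iterations in $n$ to reach its final accuracy [2].

Ren et al. [1] proposed to remove this slowdown with second-order information. Their NormGD iteration is

$$\theta^{t+1}=\theta^t-\frac{\eta}{\lambda_{\max}(\nabla^2f_n(\theta^t))}\nabla f_n(\theta^t).$$

They assume that $f$ is homogeneous of order $\alpha$ and that the Hessian noise is at most $\varepsilon\|\theta-\theta^*\|^\gamma$, where typically $\varepsilon\asymp n^{-1/2}$. They show that one of the first $O(\log(1/\varepsilon))$ iterates is within $O(\varepsilon^{1/(\alpha-\gamma)})$ of $\theta^*$. They also suggest that a fuller use of the Hessian may give more efficient algorithms.

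**Contribution.** We find the best guarantee that any algorithm can have under these assumptions.

1. **General theory:** Reducing the error from $r$ to a small target $\rho$ above the statistical radius takes order $\Lambda\log(r/\rho)$ queries, where
$$\Lambda:=\min\{d,\ \kappa^{1/2},\ \kappa^{2/(\alpha+2)}\}.$$
The main result is the lower bound (Theorem 1), which Theorem 2 matches up to a factor depending only on $\alpha$. Proposition 1 shows that the radius in [1] is optimal. Proposition 2 shows that for NormGD the factor $\Lambda$ becomes $\kappa^2$.

2. **Examples:** We realize the lower bound in a regression model with Gaussian noise. We also discuss what the results mean for generalized linear models with correlated covariates.

**Related works.** Logarithmic iteration bounds in singular models are also known for Newton-type methods [2], the Polyak step size [3] and exponentially increasing step sizes [4]. We know of no earlier lower bound against all algorithms for the class in [1].

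For smooth strongly convex functions, Hessians do not improve the worst-case complexity in high dimension [5, 6]. Those hard instances are not singular. The closest work on flat minima is by Bai [7]. For functions that are Hölder smooth and uniformly convex of the same order $q$, with constants $H$ and $\sigma$, it proves that accuracy $\epsilon$ requires order $(H/\sigma)^{2/(3q-2)}\log(1/\epsilon)$ queries. Like ours, that construction joins successive scales with a smooth maximum. However, it treats deterministic algorithms in a dimension that grows with $\log(1/\epsilon)$. Its hard functions also have zero Hessian at points other than the minimizer, so they are not homogeneous.

We borrow several tools. Maxima of signed coordinates at nested scales come from Nemirovski and Yudin [5]. Sign guessing and random offsets come from Braun, Guzmán and Pokutta [8]. Local smoothing of such maxima is due to Guzmán and Nemirovski [9], and we implement it with the regularized maximum of [10]. The new ingredient is a way of making the smoothing width depend on the position while keeping convexity, which produces the exponent $2/(\alpha+2)$. The algorithms in the upper bound are classical [11–14], and we only adapt their analyses to a nonconvex sample loss.

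**Organization.** Section 2 states the general results, Section 3 treats the examples, and Section 4 concludes. Appendix A proves the lower bound, Appendix B the upper bound, and Appendix C the two propositions.

**Notation.** We write $[m]=\{1,\dots,m\}$, $q=\alpha+2$ and $z=\theta-\theta^*$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B(\theta,r)$ is a closed ball. Unless stated otherwise, the positive constants $c,C,C_0,C_\alpha,\kappa_0$ depend only on $\alpha$. The values of $c$ and $C$ may change between lines.

## 2 General Theory of Oracle Complexity

Fix $\alpha>\gamma\ge0$ and positive numbers $c_1,c_2,\varepsilon,r$. An *instance* consists of $C^2$ functions $f,f_n$ on $\mathbb R^d$ and a point $\theta^*\in\mathbb B(0,r)$ with $\nabla f(\theta^*)=\nabla f_n(\theta^*)=0$. We require the two assumptions of [1] for all $\theta\in\mathbb B(\theta^*,2r)$:

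**(W.1)** (Homogeneity) $\quad c_1\|z\|^\alpha I\preceq\nabla^2f(\theta)\preceq c_2\|z\|^\alpha I$.

**(W.2)** (Hessian stability) $\quad\|\nabla^2f_n(\theta)-\nabla^2f(\theta)\|\le\varepsilon\|z\|^\gamma$.

Here $\varepsilon$ stands for $c_3\varepsilon(n,\delta)$ in [1], and we work on the event where (W.2) holds. The condition number and the statistical radius are

$$\kappa=c_2/c_1,\qquad r_n=(q^2\varepsilon/c_1)^{1/(\alpha-\gamma)}.$$

An *algorithm* knows these parameters and adaptively queries points $\theta^1,\dots,\theta^N\in\mathbb R^d$. At each point it receives the value of $f_n$ and every derivative that exists there. It then outputs $\theta^{N+1}$. Its choices are arbitrary measurable functions of the earlier answers and a random seed.

**The hard losses.** Fix integers $1\le m\le d$ and $K\ge1$. Identify $\mathbb R^m$ with the first $m$ coordinates, and put $|u|_\infty=\max_{j\le m}|u_j|$. Each *level* $k\in[K]$ has a *secret* consisting of signs $\sigma^k\in\{\pm1\}^m$ and offsets $o^k\in[0,1]^m$. All signs and offsets are independent and uniform. Set

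$$h_k=\frac{r}{2\sqrt m}\,1000^{-(k-1)},\qquad a_1=0,\qquad a_{k+1}=a_k+h_k\sigma^k,\qquad\theta^*=a_{K+1}.$$

Let $x^k\in\mathbb R^m$ consist of the first $m$ coordinates of $(\theta-a_k)/h_k$. Define

$$X_k=|x^k|_\infty,\qquad s_k=\langle\sigma^k,x^k\rangle/m,\qquad\Omega_k=\{\theta:X_k<3,\ s_k>1/4\}.$$

Level $k$ has four *pieces* for each $j\in[m]$. The table lists them with the index $k$ dropped.

| Type | Affine function $\ell_i$ | Width $b_i$ |
|---|---|---|
| sharp | $A_j=24-40\sigma_jx_j+o_j$ | $1/m$ |
| inner | $B_j=A_j+12s-6$ | $1$ |
| outer | $E_j^\pm=200(\pm x_j-2)$ | $1$ |

For a piece $i$ of level $k$, put

$$Q_i(\theta)=\|\theta-a_k\|^2+mh_k^2\,\ell_i(x^k),\qquad w_i=mh_k^2\,b_i .$$

Add a piece $0$ with $Q_0=\|z\|^2$ and $w_0=0$. Let the $\xi_i$ be independent with a fixed $C^\infty$ density $\varphi$ supported in $[-1,1]$. The hard loss is

$$f(\theta)=\frac{c_1}{q}\,\mathbb E_\xi\Big[\Big(\max_{i\ge0}\{Q_i(\theta)+w_i\xi_i\}\Big)^{q/2}\Big].\tag{1}$$

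The sharp pieces are narrow enough that a query typically exposes only a few signs. Their narrowness costs a factor $m^2$ in curvature, and the power $q/2$ would amplify this cost wherever the maximum is much larger than $\|z\|^2$. The inner and outer pieces switch the sharp ones off in those places.

Say that piece $i'$ *beats* piece $i$ at $\theta$ if $Q_{i'}(\theta)-w_{i'}>Q_i(\theta)+w_i$. A piece is *active* if nothing beats it. Deleting inactive pieces from (1) does not change $f$ near $\theta$.

**Lemma 1.** *The following hold for all secrets and all $\theta$.*

*(i) If $\theta\notin\Omega_k$, then piece $0$, the inner pieces of level $k$, and all pieces of levels $l>k$ are inactive.*

*(ii) At most two levels contain an active piece.*

*(iii) Every piece satisfies $Q_i+w_i\le Cm\|z\|^2$. Every active sharp piece satisfies $Q_i+w_i\le C\|z\|^2$.*

*(iv) In a neighborhood of $\theta^*$, only piece $0$ is active.*

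Lemma 1 is proved in Appendix A.1. Its last three parts give homogeneity.

**Lemma 2.** *The function $f$ is $C^\infty$ away from $\theta^*$ and equals $c_1\|z\|^q/q$ near $\theta^*$. There is $C_\alpha\ge1$ such that, on all of $\mathbb R^d$,*

$$c_1\|z\|^\alpha I\preceq\nabla^2f(\theta)\preceq C_\alpha\max\{m^2,m^{q/2}\}\,c_1\|z\|^\alpha I.$$

The proof is in Appendix A.2. Lemma 1(i) reduces each level to the following game with a uniform secret $(\sigma,o)$. A player queries $x\in\mathbb R^m$. The answer *reports* $(j,\sigma_j,o_j)$ for every $j$ with $A_j(x)\ge\max_lA_l(x)-2/m$. A query *wins* if $|x|_\infty<3$ and $\langle\sigma,x\rangle>m/4$.

**Lemma 3.** *Let $T=\max\{1,\lfloor m/2000\rfloor\}$. For every strategy, the probability that one of the first $T$ queries wins is at most $1/2$.*

The proof is in Appendix A.3. Playing this game at every level gives the main result, proved in Appendix A.4.

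**Theorem 1.** *Let $d\ge1$, $\kappa\ge\kappa_0$ and $0<\rho\le r/\kappa$. For suitable $m$ and $K$, the loss (1) with $f_n=f$ is an instance for every choice of secrets. Every randomized algorithm with $N\le c\Lambda\log(r/\rho)$ queries satisfies*

$$\mathbb P\Big(\min_{t\le N+1}\|\theta^t-\theta^*\|\le\rho\Big)\le(\rho/r)^{1/112},$$

*where the probability is over the secrets and the seed.*

The bound covers the best iterate, which is the criterion used in [1]. All hard losses have minimum value zero, so it also covers methods that know this value, such as the Polyak step size. The dimension may stay fixed as $\rho\to0$.

**A matching upper bound.** The next theorem is proved in Appendix B.

**Theorem 2.** *Let $\kappa\ge2$ and $C_0r_n\le\rho\le r/\kappa$. There is a deterministic algorithm, using only values and gradients of $f_n$, that on every instance outputs a point within $\rho$ of $\theta^*$ after at most $C\Lambda\log(r/\rho)$ queries.*

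Taking $\rho=C_0r_n$ and $\varepsilon\asymp n^{-1/2}$ gives the rate in the abstract. The term $\kappa^{2/q}$ arises because the sublevel sets of $f$ have aspect ratio at most $\kappa^{1/q}$, although its Hessians can have condition number $\kappa$.

**On the statistical radius.** Additional queries cannot improve the order of $r_n$.

**Proposition 1.** *If $\kappa\ge\kappa_0$ and $r_n\le r$, there are two instances with the same $f_n$ whose true parameters are at least $c'r_n$ apart. Here $c'>0$ depends only on $\alpha$ and $\gamma$.*

**Comparing to NormGD.** The worst-case cost of NormGD is quadratic in $\kappa$, even without noise.

**Proposition 2.** *Consider instances with $f_n=f$, and start NormGD at the origin.*

*(i) With $\eta=2(\alpha+1)\kappa/(\kappa^2+1)$, each step multiplies $\|z\|$ by at most $(\kappa^2-1)/(\kappa^2+1)$.*

*(ii) Let $\kappa\ge4(\alpha+1)$. For every $d$ and every $\eta>0$, some instance satisfies*

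$$\|\theta^t-\theta^*\|\ge r\big(1-4(\alpha+1)^2/\kappa^2\big)^t\quad\text{for all }t\ge0.$$

Both propositions are proved in Appendix C. For $d=1$, part (ii) also covers damped Newton steps and the trace normalization suggested in [1], since these coincide with NormGD.

## 3 Examples

### 3.1 Nonlinear regression

The instances in Theorem 1 are noiseless, but the same bound holds with random data. Fix an integer $p\ge2$, let $\alpha=2p-2$, and put $g=\sqrt{2f}$ with $f$ as in (1). We observe $Y_i=g(\theta^*)+\zeta_i$ for $i\in[n]$, where the $\zeta_i$ are independent standard Gaussians with average $\bar\zeta$. The least-squares loss is

$$\mathcal L_n(\theta)=\frac1{2n}\sum_{i=1}^n(Y_i-g(\theta))^2=f(\theta)-\bar\zeta g(\theta)+\frac1{2n}\sum_{i=1}^n\zeta_i^2 .$$

Its expectation $f+1/2$ satisfies (W.1). Near $\theta^*$ the function $g$ is a multiple of $\|z\|^p$, so $\mathcal L_n$ is $C^2$ and $\nabla\mathcal L_n(\theta^*)=0$. Elsewhere,

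$$\nabla^2g=\nabla^2f/g-\nabla f\nabla f^\top/g^3.$$

Hence (W.1) gives $\|\nabla^2g\|\le B\|z\|^{p-2}$, with $B$ depending only on $p,c_1,c_2$. With probability at least $1-\delta$, (W.2) therefore holds with $\gamma=p-2$ and $\varepsilon=B\sqrt{2\log(2/\delta)/n}$. These are the exponents of the generalized linear model in [1].

**Corollary 1.** *Fix $p,c_1,c_2,r,\delta$ with $\kappa\ge\kappa_0$, and let $n$ be large. Draw $f$ from the family of Theorem 1 with $\rho=C_0r_n\asymp n^{-1/(2p)}$.*

*(i) Some algorithm reaches radius $\rho$ with probability at least $1-\delta$ using $C\min\{d,\kappa^{1/p}\}\log n$ queries to $\mathcal L_n$.*

*(ii) With at most $c\min\{d,\kappa^{1/p}\}\log n$ queries, every algorithm does so with probability at most $n^{-c}$, even if it is given the data.*

*Proof.* Part (i) is Theorem 2. For (ii), the data $Y_i=\zeta_i$ are independent of the secrets. Given the data, a query to $\mathcal L_n$ at $\theta\ne\theta^*$ can be answered from one query to $f$. Theorem 1 then applies. ∎

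### 3.2 Generalized linear model with correlated covariates

Large values of $\kappa$ arise naturally. Let $Y=(X^\top\theta^*)^p+\zeta$ with $X\sim\mathcal N(0,\Sigma)$ and $\theta^*=0$. Up to constants, the population loss is $(\theta^\top\Sigma\theta)^p$. Its Hessian lies between $1$ and $2p-1$ times $2p(\theta^\top\Sigma\theta)^{p-1}\Sigma$. So (W.1) holds with $q=2p$ and $\kappa=(2p-1)\kappa_\Sigma^p$, where $\kappa_\Sigma$ is the condition number of $\Sigma$.

For every $p$ we get $\Lambda\le2\kappa_\Sigma$. By comparison, the general guarantees for acceleration and for NormGD involve $\kappa_\Sigma^{p/2}$ and $\kappa_\Sigma^{2p}$.

Our lower bounds concern the whole class, and this particular model has more structure. Its population loss is a homogeneous polynomial plus a constant. By Euler's identity, Schröder's step $\theta-(\alpha+1)(\nabla^2f)^{-1}\nabla f$ [16] lands exactly on $\theta^*$. Theorem 1 shows that any such speedup requires assumptions beyond (W.1) and (W.2).

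## 4 Conclusion

Under homogeneity and Hessian stability, both the statistical radius and the logarithmic iteration count of NormGD are optimal. In particular, methods that pay order $n$ for each evaluation of the sample loss need order $n\log n$ work in the worst case. Methods that subsample the data are outside this cost model. The dependence on the condition number can be reduced from $\kappa^2$ to $\min\{d,\kappa^{1/2},\kappa^{2/(\alpha+2)}\}$ and no further, and first-order information suffices for this.

# Supplement

## A Proof of the Lower Bound

### A.1 Proof of Lemma 1

Summing the geometric series gives

$$|a_l-a_k-h_k\sigma^k|_\infty\le0.002\,h_k\qquad(k<l\le K+1).\tag{2}$$

For a piece $i$ of level $k$, the function $v_i=Q_i-Q_0$ is affine, with gradient $2(\theta^*-a_k)+mh_k\nabla\ell_i\in\mathbb R^m$. If $j(i)$ is the coordinate of the piece, then

$$\nabla v_i=mh_k\beta_ie_{j(i)}+u_i,\qquad|\beta_i|\le200,\qquad|u_i|_\infty\le15h_k.\tag{3}$$

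In particular, $\|\nabla v_i\|_1\le215mh_k$.

At $\theta^*$, inequality (2) gives $\sigma^k_jx^k_j\in[0.998,1.002]$ for all $j$. Hence $\ell_i\le-8.8$ there for every piece of level $k$, and $\|\theta^*-a_k\|^2\le1.01mh_k^2$. So $v_i(\theta^*)+w_i\le-6mh_k^2$, and for all $\theta$,

$$v_i(\theta)+w_i\le mh_k\big(215|z|_\infty-6h_k\big).\tag{4}$$

Thus piece $0$ beats every piece of level $k$ when $|z|_\infty\le h_k/36$. This proves (iv).

We next compare the pieces within level $k$, writing $X=X_k$ and $s=s_k$. A difference greater than $2$ between the functions $\ell_i$ is enough for one piece to beat another.

- **(a)** If $X\ge3$, the largest outer piece equals $200(X-2)\ge66X$. All sharp and inner pieces are at most $25+52X$, so they are beaten.
- **(b)** If $s\le1/4$, then $B_j\le A_j-3$, so all inner pieces are beaten. Moreover, some $j$ has $\sigma_jx_j\le1/4$, and then $A_j\ge14$.
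- **(c)** If $s\ge3/4$, then $B_j\ge A_j+3$, so all sharp pieces are beaten.

*Part (i).* Let $\theta\notin\Omega_k$. By (a) and (b), the inner pieces of level $k$ are inactive and some piece $i'$ of that level has $\ell_{i'}\ge3X+5$. Therefore

$$Q_{i'}-w_{i'}\ge\|\theta-a_k\|^2+mh_k^2(3X+4).$$

For $k<l\le K+1$, inequality (2) gives

$$\|\theta-a_l\|^2\le\|\theta-a_k\|^2+mh_k^2(2.01X+1.01).$$

Taking $l=K+1$ shows that $i'$ beats piece $0$. For a piece $i$ of level $l>k$, we have $\ell_i+b_i\le200X_l+26$ and $h_lX_l\le h_k(X+1.002)$. Since $h_l\le h_k/1000$,

$$mh_l^2(\ell_i+b_i)\le mh_k^2(0.2X+0.21).$$

Adding the last two displays shows that $i'$ beats $i$.

*Part (ii).* Let $k$ be the first level with an active piece, and suppose $k<K$. On $\Omega_{k+1}$ we have $|z|_\infty\le5h_{k+1}<h_k/36$, which would make level $k$ inactive. So $\theta\notin\Omega_{k+1}$, and (i) excludes all levels after $k+1$.

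*Part (iii).* Maximizing (4) over $h_k$ gives $v_i+w_i\le2000m\|z\|^2$, which proves the first claim.

Now let $i$ be an active sharp piece of level $k$. By (a) and (c), $X<3$ and $s<3/4$. The first inequality gives $|z|_\infty\le5h_k$, so $v_i+w_i\le1075mh_k^2$ by (4). Since $s\ge0.998$ at $\theta^*$, the second gives $|\langle\sigma^k,z\rangle|\ge mh_k/5$. By Cauchy–Schwarz, $mh_k^2\le25\|z\|^2$, and the second claim follows. ∎

### A.2 Proof of Lemma 2

Let $\nu=q/2>1$. For $a>0$ and $v=(v_i)_{i\ne0}$, define

$$V_i=v_i+w_i\xi_i,\qquad M=\max\{0,\max_iV_i\},\qquad\Gamma(a,v)=\mathbb E(a+M)^\nu.$$

The function $\Gamma$ is convex. It is also $C^\infty$, because the integrand is smooth in $a$ and the expectation is a convolution in $v$ with a smooth compactly supported density. We have $f=(c_1/q)\,\Gamma(\|z\|^2,v(\theta))$. Together with Lemma 1(iv), this gives the regularity claims.

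Fix $z\ne0$ and a unit vector $u$. Put $a=\|z\|^2$, $y_i=\langle\nabla v_i,u\rangle$ and $\bar y=(2\langle z,u\rangle,y)$. Since the $v_i$ are affine,

$$(q/c_1)\,u^\top\nabla^2f\,u=2\partial_a\Gamma+\bar y^\top\nabla^2\Gamma\,\bar y.$$

The last term is nonnegative, and $2\partial_a\Gamma\ge2\nu a^{\nu-1}=q\|z\|^\alpha$. This proves the lower bound.

For the upper bound, let $H=\nabla_v^2\Gamma$. Positive semidefiniteness of $\nabla^2\Gamma$ gives

$$(q/c_1)\,u^\top\nabla^2f\,u\le2\partial_a\Gamma+8a\,\partial_a^2\Gamma+2y^\top Hy.\tag{5}$$

The first two terms are at most $C\,\mathbb E(a+M)^{\nu-1}\le Cm^{\nu-1}\|z\|^\alpha$, by Lemma 1(iii).

**Reduction to the diagonal of $H$.** Let $M_{-i}$ be $M$ with $V_i$ omitted. Then

$$\partial_{v_i}\Gamma=\nu\,\mathbb E\big[(a+V_i)_+^{\nu-1}\mathbf 1\{V_i>M_{-i}\}\big].$$

This expression is nonincreasing in $v_l$ for $l\ne i$. It is nondecreasing when all coordinates of $v$ increase by the same amount. So $H$ has nonpositive off-diagonal entries and nonnegative row sums, which implies

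$$y^\top Hy\le2\sum_iH_{ii}y_i^2.$$

**The diagonal entries.** The function $\psi_i(t)=(a+t)_+^{\nu-1}\,\mathbb P(M_{-i}<t)$ is nonnegative and nondecreasing, and

$$\partial_{v_i}\Gamma=\frac{\nu}{w_i}\int\psi_i(t)\,\varphi\Big(\frac{t-v_i}{w_i}\Big)\,dt.$$

Differentiating the density gives $H_{ii}\le\nu\|\varphi'\|_{L^1}\psi_i(v_i+w_i)/w_i$. If $i$ is inactive, then $\psi_i(v_i+w_i)=0$. Hence $H_{ii}=0$ for inactive pieces, while for active pieces

$$H_{ii}\le C\,(Q_i+w_i)^{\nu-1}/w_i.$$

**Summation.** Each coordinate belongs to four pieces of level $k$. By (3), the sum of $y_i^2$ over that level is at most $Cm^2h_k^2$. We now apply Lemma 1(iii).

- The inner and outer pieces have $w_i=mh_k^2$. They contribute at most $Cm(m\|z\|^2)^{\nu-1}=Cm^{q/2}\|z\|^\alpha$ to $\sum_iH_{ii}y_i^2$.
- The sharp pieces have $w_i=h_k^2$. They contribute at most $Cm^2\|z\|^\alpha$.

By Lemma 1(ii), at most two levels contribute. Substituting into (5) completes the proof. ∎

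### A.3 Proof of Lemma 3

We may assume that the strategy is deterministic. If $T=1$, the query does not depend on $\sigma$ and cannot win for both $\sigma$ and $-\sigma$. So assume $2\le T\le m/2000$.

**Few indices are reported.** Let $D$ be the set of indices reported in the $T$ rounds. Fix $j$, and run the strategy in the game with index $j$ deleted, extending the strategy arbitrarily if necessary. The resulting queries $\tilde x^t$ and maxima $\tilde M_t=\max_{l\ne j}A_l(\tilde x^t)$ are independent of $(\sigma_j,o_j)$.

The true queries equal $\tilde x^t$ up to and including the first round in which $j$ is reported. In that round, either $j$ is the unique maximizer or

$$A_j(\tilde x^t)\in[\tilde M_t-2/m,\ \tilde M_t].$$

At most $T$ indices are ever unique maximizers. For each pair $(j,t)$, the displayed event has probability at most $2/m$, because $o_j$ is uniform. Hence $\mathbb E|D|\le T+mT\cdot2/m=3T$.

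**Few signs are inspected.** Condition on $o$, and compute the answer to a query $x$ as follows. List the $2m$ candidates $(j,\epsilon)\in[m]\times\{\pm1\}$ in decreasing order of $24-40\epsilon x_j+o_j$, breaking ties by a fixed rule. Scan the list, inspecting $\sigma_j$ to decide whether the candidate is *genuine*, meaning $\epsilon=\sigma_j$. Stop just before the first candidate that lies more than $2/m$ below the first genuine one. The genuine candidates scanned are exactly those reported.

Let $J$ be the set of indices inspected in the $T$ rounds. When a sign is inspected for the first time, the candidate is genuine with conditional probability $1/2$. Averaging over $o$ gives $\mathbb E|J|\le2\,\mathbb E|D|\le6T$.

**The other signs cannot be guessed.** Given $o$ and the history of inspections, all $T$ queries are determined, and the signs outside $J$ are independent and uniform. If $|J|\le m/24$, a winning query must satisfy $|x|_\infty<3$ and $\sum_{j\notin J}\sigma_jx_j>m/8$. By Hoeffding's inequality, this has conditional probability at most $e^{-m/1152}$. Markov's inequality and a union bound give

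$$\mathbb P(\text{some query wins})\le\frac{144T}{m}+Te^{-m/1152}\le0.072+\frac{1152}{2000e}<\frac12.\qquad∎$$

### A.4 Proof of Theorem 1

**Parameters.** Take $\kappa_0\ge\max\{C_\alpha,256\}$. Let $m$ be the largest integer in $[d]$ with $C_\alpha\max\{m^2,m^{q/2}\}\le\kappa$. Then $c\Lambda\le m\le\sqrt\kappa$. Let $K$ be the largest integer with $h_K\ge2\rho$. Since $4\sqrt m\le\sqrt\kappa\le\sqrt{r/\rho}$,

$$K\ge\log_{1000}\frac{r}{4\sqrt m\,\rho}\ge\frac1{14}\log\frac r\rho.$$

Lemma 2 gives (W.1), inequality (2) gives $\|\theta^*\|\le r$, and (W.2) is trivial. Also by (2), every point of $\mathbb B(\theta^*,\rho)$ has $X_k\le1.502$ and $s_k\ge0.498$ for all $k$. Thus

$$\mathbb B(\theta^*,\rho)\subset\Omega_1\cap\dots\cap\Omega_K.\tag{6}$$

**Stages.** Fix the seed. Treat the output as query $N+1$, repeated forever. We divide the run into $K$ stages. Stage $k$ begins with the first query not yet answered. It ends after answering $T$ queries, or on meeting a query in $\Omega_k$, which it leaves unanswered. Call the stage *full* if it answers $T$ queries.

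Consider a query $\theta\notin\Omega_k$. By Lemma 1(i), near $\theta$ we may delete piece $0$, the inner pieces of level $k$, and all later levels. We may also delete the sharp pieces of level $k$ that the game does not report at $x^k$, because the largest sharp piece beats them. So the value and all derivatives of $f$ at $\theta$ are determined by the secrets of levels $l<k$ and one answer of the game.

By induction, everything that happens in stages $1,\dots,k$ is determined by the secrets of levels $1,\dots,k$. Conditionally on the secrets of levels $l<k$, the algorithm therefore induces a strategy for the game at level $k$. This strategy agrees with the true run up to and including the first query in $\Omega_k$, and such a query wins. By Lemma 3, stage $k$ is full with conditional probability at least $1/2$. Hence the number $S$ of full stages stochastically dominates $\mathrm{Bin}(K,1/2)$.

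**Conclusion.** Suppose that one of the first $N+1$ queries lies in $\mathbb B(\theta^*,\rho)$. By (6), no stage answers it, so $TS\le N$. If $N\le TK/4$, Hoeffding's inequality bounds the probability of this event by

$$e^{-K/8}\le(\rho/r)^{1/112}.$$

Finally, $T\ge m/4000$, so $TK/4\ge c\Lambda\log(r/\rho)$. ∎

## B Proof of the Upper Bound

### B.1 Geometry of the sample loss

**Lemma 4.** *If $r_n\le\|z\|\le2r$, then $\nabla f_n(\theta)\ne0$ and*

$$\langle\nabla f_n(\theta),z\rangle\ge\tfrac13\kappa^{-1/q}\|\nabla f_n(\theta)\|\,\|z\|,\tag{7}$$

$$f_n(\theta)-f_n(\theta^*)\ge c_1\|z\|^q/(2q^2).\tag{8}$$

*In this range, $0\preceq\nabla^2f_n(\theta)\preceq2c_2\|z\|^\alpha I$. If $\|z\|\le\min\{r_n,2r\}$, then $-(c_1r_n^\alpha/q^2)I\preceq\nabla^2f_n(\theta)\preceq2c_2r_n^\alpha I$.*

*Proof.* For $t\ge r_n$ we have $\varepsilon t^\gamma\le c_1t^\alpha/q^2$, which gives the Hessian bounds. Integrating (W.1) from $\theta^*$ gives

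$$\langle\nabla f(\theta),z\rangle\ge\frac{c_1\|z\|^q}{q-1},\qquad\frac{c_1\|z\|^q}{q(q-1)}\le f(\theta)-f(\theta^*)\le\frac{c_2\|z\|^q}{q(q-1)}.$$

For $\Delta=f_n-f$, integrating (W.2) gives

$$\|\nabla\Delta(\theta)\|\le\varepsilon\|z\|^{\gamma+1},\qquad|\Delta(\theta)-\Delta(\theta^*)|\le\varepsilon\|z\|^{\gamma+2}/2.$$

These bounds imply (8).

Let $u$ have length $\kappa^{-1/q}\|z\|$ and the direction of $\nabla f(\theta)$. Then $f(\theta^*+u)\le f(\theta)$, so convexity gives $\langle\nabla f(\theta),u-z\rangle\le0$. Equivalently,

$$\langle\nabla f(\theta),z\rangle\ge\kappa^{-1/q}\|\nabla f(\theta)\|\,\|z\|.$$

For $\|z\|\ge r_n$ we also have $\|\nabla\Delta\|\,\|z\|\le\frac12\langle\nabla f,z\rangle$. Hence $\langle\nabla f_n,z\rangle\ge\frac12\langle\nabla f,z\rangle>0$ and $\|\nabla f_n\|\le\frac32\|\nabla f\|$. This proves (7). ∎

### B.2 Proof of Theorem 2

Take $C_0=\max\{4,2^{(q+1)/\alpha}\}$. We give one method for each term of $\Lambda$, and the algorithm runs the cheapest.

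**The term $\kappa^{2/q}$.** We use the geometric step lengths of Shor and Goffin [11]. Put $\omega=\kappa^{-1/q}/3$, $R_t=r(1-\omega^2/4)^{t/2}$ and $\theta^0=0$. While $R_t>\rho$, set

$$\theta^{t+1}=\theta^t-\frac{\omega R_t}{2}\,\frac{\nabla f_n(\theta^t)}{\|\nabla f_n(\theta^t)\|},$$

making no move if the gradient is zero.

We show by induction that $z^t=\theta^t-\theta^*$ satisfies $\|z^t\|\le R_t$. If $\|z^t\|<R_t/2$, then $\|z^{t+1}\|\le2R_t/3\le R_{t+1}$. Otherwise (7) applies, and

$$\|z^{t+1}\|^2\le\|z^t\|^2-\omega^2R_t\|z^t\|+\omega^2R_t^2/4\le R_{t+1}^2.$$

So $\lceil72\kappa^{2/q}\log(r/\rho)\rceil$ queries suffice.

**The term $\kappa^{1/2}$.** We restart an accelerated method, as in [12], and use the following case of [13, Theorem 2]. If $F$ is convex with $L$-Lipschitz gradient on a ball of radius $R$, then $N$ first-order queries in that ball produce a point of the ball whose value is within $2LR^2/N^2$ of the minimum over the ball.

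Suppose $\|\bar\theta-\theta^*\|\le R$, where $\rho<R\le r$. On $\mathbb B(\bar\theta,R)$, let

$$F(\theta)=f_n(\theta)+\frac\mu2\|\theta-\bar\theta\|^2,\qquad\mu=\frac{c_1R^\alpha}{2^{q+1}q^2}.$$

The choice of $C_0$ gives $\mu\ge c_1r_n^\alpha/q^2$. By Lemma 4, $F$ is convex and we may take $L=2c_2(2R)^\alpha+\mu$. After $\lceil2\sqrt{L/\mu}\rceil\le C\sqrt\kappa$ queries we obtain $\theta'$ with $F(\theta')\le F(\theta^*)+\mu R^2/2$. Then

$$f_n(\theta')-f_n(\theta^*)\le\mu R^2=\frac{c_1(R/2)^q}{2q^2}.$$

By (8), $\|\theta'-\theta^*\|\le R/2$. Starting from $\bar\theta=0$ and $R=r$, we repeat this $\lceil\log_2(r/\rho)\rceil$ times.

**The term $d$.** We use the center-of-gravity method [14]. Let $G_1=\mathbb B(0,r)$. Query the centroid $\theta^t$ of $G_t$, and set

$$G_{t+1}=\{u\in G_t:\langle\nabla f_n(\theta^t),u-\theta^t\rangle\le0\}.$$

If a gradient vanishes, Lemma 4 allows us to output that point. Otherwise, Grünbaum's theorem [15] says that each cut through the centroid keeps at most a fraction $1-1/e$ of the volume.

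Put $s=\rho/4\ge r_n$ and $\lambda=\kappa^{-1/q}s/(2r)$. The set $\theta^*+\lambda(G_1-\theta^*)$ lies in $G_1\cap\mathbb B(\theta^*,\kappa^{-1/q}s)$ and has relative volume $\lambda^d$. Within $\lceil3d\log(1/\lambda)\rceil\le Cd\log(r/\rho)$ steps, one of its points $u$ is cut off, say at step $t$.

Along the segment from $\theta^t$ to $u$, the initial slope of $f_n$ is positive. The curvature can be negative only within distance $2s$ of $u$, and there it is at least $-c_1s^\alpha/q^2$. Taylor's formula with integral remainder gives

$$f_n(\theta^t)\le f_n(u)+2c_1s^q/q^2.$$

The estimates in the proof of Lemma 4 give $f_n(u)\le f_n(\theta^*)+c_1s^q$. So the query with the smallest sample loss has value at most $f_n(\theta^*)+2c_1s^q$. By (8), it is within $(4q^2)^{1/q}s\le\rho$ of $\theta^*$, and we output it. ∎

## C Proofs of the Propositions

### C.1 Proof of Proposition 1

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$. For $0<h\le r$ and $0<\tau\le1/2$, put $\chi_h(\theta)=\chi(\|\theta\|^2/h^2)$, $\theta_\pm=\pm\tau he_1$, and

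$$\Psi_\pm(\theta)=\|\theta\|^2+(1-\chi_h(\theta))\big(\|\theta_\pm\|^2-2\langle\theta,\theta_\pm\rangle\big).$$

The second term has Hessian of norm $O(\tau)$, uniformly in $h$ and $d$. Fix $\tau$ small enough that $I\preceq\nabla^2\Psi_\pm\preceq3I$.

With $z=\theta-\theta_\pm$, we have $\Psi_\pm=\|z\|^2$ near $\theta_\pm$. Hence $\|z\|^2/2\le\Psi_\pm\le3\|z\|^2/2$ and $\|\nabla\Psi_\pm\|\le3\|z\|$ everywhere. By the chain rule, $f_\pm=2^{\alpha/2}c_1\Psi_\pm^{q/2}$ has Hessian between $c_1\|z\|^\alpha I$ and $Cc_1\|z\|^\alpha I$. So (W.1) holds once $\kappa_0\ge C$.

Take $f_n=2^{\alpha/2}c_1\chi_h(\theta)\|\theta\|^q$. It vanishes on $\mathbb B(0,h)$, so $\nabla f_n(\theta_\pm)=0$. It agrees with both $f_+$ and $f_-$ outside $\mathbb B(0,2h)$. On the remaining shell, $\|z\|\ge h/2$ and $\|\nabla^2f_n\|\le Cc_1h^\alpha$. Thus, on $\mathbb B(0,2h)$,

$$\|\nabla^2f_n-\nabla^2f_\pm\|\le Cc_1\|z\|^\alpha\le Cc_1(3h)^{\alpha-\gamma}\|z\|^\gamma.$$

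This gives (W.2) when $h$ is a small enough multiple of $r_n$. The two parameters are $2\tau h$ apart. ∎

### C.2 Proof of Proposition 2

*Part (i).* Write $\nabla f(\theta)=\bar Hz$, where $\bar H=\int_0^1\nabla^2f(\theta^*+tz)\,dt$. By (W.1), the symmetric matrix $(\alpha+1)\bar H/\lambda_{\max}(\nabla^2f(\theta))$ has spectrum in $[1/\kappa,\kappa]$. For the stated $\eta$, the matrix $I-\eta\bar H/\lambda_{\max}(\nabla^2f(\theta))$ therefore has norm at most $(\kappa^2-1)/(\kappa^2+1)$.

*Part (ii).* Put $c_1'=(\alpha+1)c_1$, $\kappa'=c_2/c_1'\ge4$, $\eta'=\eta/(\alpha+1)$ and $\theta^*=-re_1$. For a continuous function $\phi:(0,\infty)\to[c_1',c_2]$, define

$$f(\theta)=\frac{c_1}{q}\|z\|^q+G(z_1),\qquad G(0)=G'(0)=0,\qquad G''(x)=(\phi(|x|)-c_1')|x|^\alpha.$$

This function satisfies (W.1). On the line $z=xe_1$, the top eigenvalue of its Hessian is $\phi(|x|)|x|^\alpha$. NormGD starts at $x=r$, stays on the line, and acts by

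$$x\mapsto x\Big(1-\eta'\frac{\bar\phi(|x|)}{\phi(|x|)}\Big),\qquad\bar\phi(x)=\frac{\alpha+1}{x^{\alpha+1}}\int_0^xt^\alpha\phi(t)\,dt.$$

Whatever the value $\phi(r)$, we can give the average $\bar\phi(r)$ any value in $(c_1',c_2)$. The same is true if we require $\phi(\lambda x)=\phi(x)$ for a fixed $\lambda\in(0,1)$, since $\bar\phi(r)$ is then a weighted average over $[\lambda r,r]$. There are three cases.

- If $\eta'\ge2$, take $\phi$ constant. Then $|x|$ never decreases.
- If $2/\kappa'<\eta'<2$, take $\phi(r)=c_1'$ and $\bar\phi(r)=2c_1'/\eta'$. The iterates alternate between $r$ and $-r$.
- If $\eta'\le2/\kappa'$, let $\lambda=1-2\eta'/\kappa'\ge1-4/\kappa'^2$. Take $\phi(\lambda x)=\phi(x)$, $\phi(r)=c_2$ and $\bar\phi(r)=2c_1'$. Then $\bar\phi(\lambda x)=\bar\phi(x)$, and the iterates are exactly $\lambda^tr$.

The claimed bound holds in each case. ∎
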